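# Data Dimension versus Model Dimension: The Minimax Risk of Differentially Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for differentially private empirical risk minimization (DP-ERM) usually grow with the number of parameters $p$. In their study of input perturbation, Kang et al. state a bound $\tilde O(d/(n\epsilon)^2)$ that involves only the dimension $d$ of the records, and they apply it to models with $p\gg d$. We determine how much a small data dimension can help. Suppose that the gradient of the loss is Lipschitz in the record, $p\ge d\ge3$, $\epsilon\le1$ and $0\le\delta\le n^{-2}$. Then the minimax excess risk for strongly convex losses is, up to universal constants,

$$\min\left\{1,\ \frac{\Lambda\,p^{1-2/d}}{(n\epsilon)^2},\ \frac{\sqrt{d\Lambda}}{(n\epsilon)^{1+2/d}}\right\},\qquad \Lambda=\min\{d,\log(1/\delta)\}.$$

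For convex losses it is the square root of this quantity. Hence no private algorithm attains $\tilde O(d/(n\epsilon)^2)$ for large models, even with three features. Our matching algorithm covers pure differential privacy and needs no smoothness in the parameters. We also treat the Polyak–Łojasiewicz condition.

## 1 INTRODUCTION

A model fitted to personal data can reveal the records it was fitted to, and differential privacy limits this leakage. In empirical risk minimization, privacy is usually obtained by perturbing the output, the objective or the gradient [2, 3]. For strongly convex losses, the optimal excess risk is about $p/(n\epsilon)^2$ [3]. This guarantee deteriorates as the model grows.

Kang et al. [1] perturb the records instead. Since the noise then lives in $\mathbb R^d$, their bound $\tilde O(d/(n\epsilon)^2)$ does not contain $p$. Their proofs concern losses $\ell(y\theta^\top x)$, for which $p=d$. Their comparison with earlier work, however, applies the bound to neural networks with $p\gg d$ [1, Sections 2 and 5.2].

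This raises a question that does not depend on any particular mechanism: *what is the smallest private excess risk when the records have $d$ features and the model has $p$ parameters?*

The question needs a regularity assumption, because otherwise a single real feature can encode an arbitrary record. We assume that the gradient is Lipschitz in the record, as it is for the losses in [1]. Write $N=n\epsilon$ and $\Lambda=\min\{d,\log(1/\delta)\}$. The answer is governed by

$$\Psi=\min\left\{1,\ \frac{\Lambda\,p^{1-2/d}}{N^2},\ \frac{\sqrt{d\Lambda}}{N^{1+2/d}}\right\}.\tag{1}$$

### Contributions

**A Lower Bound for Every Algorithm.** Every private algorithm has worst-case excess risk $\Omega(\Psi)$, already when it trains a linear layer on a fixed Lipschitz feature map. For fixed $d\ge3$ and $p\ge N$, this exceeds $d/N^2$ by a factor of order $N^{1-2/d}$.

**A Matching Algorithm.** We attain $O(\Psi)$ for strongly convex losses and $O(\sqrt\Psi)$ for convex losses. The constants are independent of $n,\epsilon,\delta,d$ and $p$. The algorithm perturbs a sparse random set of input weights. During training it *audits* this noise at random times, which cancels the bias caused by reusing it.

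**The Polyak–Łojasiewicz Condition.** If the empirical risk satisfies this condition with bounded condition number, the rate remains $\Psi$. If only the individual losses satisfy it, as assumed in [1], the rate for large models is $\Theta(N^{-1/d})$. This is the same as with no such condition.

**Table 1.** Excess risk for strongly convex losses with unit constants.

| Method | Allows $\delta=0$ | Excess risk |
|---|---|---|
| Gradient perturbation [3] | No | $\tilde O(p/N^2)$ |
| Localized exponential mechanism [3] | Yes | $\tilde O(p^2/N^2)$ |
| Training on a private measure [10, 11], fixed $d$ | Yes | $\tilde O(N^{-2/d})$ |
| Vector multiplicative weights [9] on a net, smooth losses | No | $\tilde O(\sqrt d/N)$ |
| Bound of [1], if applied with $p\gg d$ | No | $\tilde O(d/N^2)$, unattainable for $d\ge3$ |
| This paper | Yes | $\Theta(\Psi)$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendix.

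## 2 RELATED WORK

Fukuchi et al. [4] analyzed input perturbation for quadratic losses, and Kang et al. [1] proposed it for more general ones. We use no theorem from either paper. Bounds free of $p$ are known for unconstrained generalized linear models [5] and for gradients that concentrate near a fixed subspace [6]. We assume neither structure.

Private multiplicative weights [7] was applied to convex ERM by Ullman [8]. Ghazi et al. [9] developed a vector version with Gaussian measurements. On a universe of $M$ records and for $\delta>0$, it gives convex excess risk $\tilde O((\log M\log(1/\delta))^{1/4}/\sqrt N)$ for every $p$. Our rule (c) in Section 4 follows their idea. Private measures [10, 11] exploit the metric on records and give convex excess risk about $N^{-1/d}$. For fixed $d$, our rate $N^{-1/2-1/d}$ improves polynomially on both.

The closest results concern one fixed vector-valued mean.

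- Błasiok et al. [13] introduced a chaining mechanism, and we use their decomposition into scales.
- Nikolov [14] obtained optimal worst-case average error under pure privacy.
- Ding, He and Zhu [12] obtain rates of the form $N^{-1/2-\nu/d}$, up to logarithms, for the mean embedding of a kernel of smoothness $\nu$. Their lower bound hides one bit in each of many pairs of points.

Thus the exponent of $N$ in our result has appeared for linear statistics. We obtain it for all regular convex losses, whose gradient queries are adaptive. We also remove all logarithmic gaps and determine the joint dependence on $d$, $p$ and $\delta$.

Our lower bound combines fingerprinting and its composition over blocks [16, 18] with group privacy as in [17]. Lyu and Talwar [19] proved the corresponding tight dependence on $\delta$ for query release. Conversions from approximate to pure privacy by rare extra noise appear in [15], where the noise acts on the output. The rate in Lemma 2(c) is an adaptive counterpart of the convex aggregation rate [20]. The descent arguments follow [21, 22]. To our knowledge, the audits are new.

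## 3 PRELIMINARIES

### 3.1 Notation and Definitions

Let $B^d$ be the Euclidean unit ball. Records $z=(x,y)$ lie in $\mathcal Z=B^d\times\{\pm1\}$, with $\operatorname{dist}(z,z')=\|x-x'\|+|y-y'|\le4$. Parameters lie in a closed convex set $\mathcal C\subseteq\mathbb R^p$. The loss is public and continuously differentiable in $\theta$, and

$$L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad L^*=\min_{\mathcal C}L .$$

Unless stated otherwise,

$$p\ge d\ge3,\qquad n\ge16,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le n^{-2}.$$

We set $\log(1/0)=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record.

**Definition 2.** A loss is *$G$-regular* if, for all $\theta\in\mathcal C$ and $z,z'\in\mathcal Z$,

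$$\|\nabla\ell(\theta,z)\|\le G,\qquad \|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le G\operatorname{dist}(z,z').\tag{2}$$

For example, if a scalar function $\ell$ is $G_0$-Lipschitz and $\beta$-smooth, then $\ell(y\theta^\top x)$ is $(G_0+\beta D)$-regular on $\{\|\theta\|\le D\}$. These are the hypotheses of [1, Theorem 2].

If $N\le\sqrt{d\Lambda}$, then $\Psi\asymp1$. If $N\ge\sqrt{d\Lambda}$, then $d^{1/d}\asymp1$ gives

$$\Psi\asymp\frac{\Lambda\,m^{1-2/d}}{N^2},\qquad m=\min\{p,\,N\sqrt{d/\Lambda}\}\ge d.\tag{3}$$

### 3.2 Standard Privacy Facts

We use the following facts from [23]. A shift of size $a$ is hidden with parameters $(a/\sigma,0)$ by Laplace noise $\mathrm{Lap}(\sigma)$. For $\epsilon'<1$, it is hidden with parameters $(\epsilon',\delta')$ by $\mathcal N(0,\sigma^2)$ whenever $\sigma>a\sqrt{2\log(1.25/\delta')}/\epsilon'$. An $(\epsilon,\delta)$-DP algorithm is $(g\epsilon,\,ge^{g\epsilon}\delta)$-DP for changes of $g$ records.

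Suppose two datasets differ in at most $2/\epsilon$ records. The two error probabilities of any private test between them satisfy $1-e_1\le e^2e_2+e^2/n$. Hence

$$\text{the test errs with probability at least }1/30\text{ under the uniform prior.}\tag{4}$$

## 4 PRIVATE ERM WITH AUDITED INPUT NOISE

We first split the gradient into scales, then give a mechanism for one scale, and finally combine the scales. The algorithm works in the central model.

**Scales.** Let $r_j=4\cdot2^{-j}$, and let $V_0=\{z_0\}$ be an arbitrary fixed record. For $j\ge1$, let $V_j$ be an $r_j$-net of $\mathcal Z$ with at most $2(1+2/r_j)^d\le M_j:=2^{jd+1}$ points. The *parent* of $v\in V_j$ is a nearest point of $V_{j-1}$.

Fix a depth $H$. Round each record to $V_H$ and follow its parents. This gives a normalized histogram $h^j\in\mathbb R^{M_j}$ at each level, padded with zeros. Let $A^j(\theta)$ be the matrix with columns

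$$\frac{\nabla\ell(\theta,v)-\nabla\ell(\theta,\operatorname{parent}(v))}{G\,r_{j-1}},\qquad v\in V_j,$$

padded with zero columns. By (2), all columns have norm at most 1, and

$$\Big\|\nabla L(\theta)-\nabla\ell(\theta,z_0)-G\sum_{j=1}^H r_{j-1}A^j(\theta)h^j\Big\|\le Gr_H.\tag{5}$$

**One scale.** We must estimate $A_th$ for adaptively chosen matrices $A_1,\dots,A_T$ whose columns $a_{t,v}$ have norm at most 1. We call the coordinates of $h$ *cells*.

> **Algorithm 1.** Input: $h\in\mathbb R^M$, $q\in(0,1]$, $\sigma>0$, $T\ge2$.
>
> 1. Mark each cell independently with probability $q$. Draw $\xi_v\sim\mathrm{Lap}(\sigma)$ for marked cells and set $\xi_v=0$ otherwise. Put $u=h+\xi$.
> 2. Release $Y_0=u+\mathcal N(0,2\sigma^2I_M)$. If $q=1$, also release $u$.
> 3. In round $t=1,\dots,T$, on receiving $A_t$:
>    - Release $Y_t=A_tu+\mathcal N(0,2T\sigma^2I_p)$.
>    - *Audit* each marked cell independently with probability $1/T$. The $k$-th audit of $v$ releases $v$ and $\xi_v+\mathrm{Lap}(k^2\sigma)$. Let $c_t\in\mathbb R^M$ contain this round's released values, with zeros elsewhere.
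>    - Answer $\hat Y_t-TA_tc_t$.

Put $\lambda=\log(e/q)$. The estimate $\hat Y_t$ of $A_tu$ is given by one of three rules.

**(a)** $\hat Y_t=A_tu$. This rule is available when $q=1$.

**(b)** $\hat Y_t=Y_t$.

**(c)** Set $\tau=2\sigma\sqrt\lambda$, $R=1+2qM\sigma$ and $\eta=\sqrt\lambda/(T\sigma)$. Let $\hat u_v=\operatorname{sign}(Y_{0,v})(|Y_{0,v}|-\tau)_+$. Starting from the uniform distribution $\pi_1$ on $\{\pm1\}\times[M]$, define

$$\hat Y_t=A_t\hat u+R\sum_{s,v}\pi_t(s,v)\,s\,a_{t,v},\qquad \pi_{t+1}(s,v)\propto\pi_t(s,v)\,e^{\eta s\langle a_{t,v},\,Y_t-\hat Y_t\rangle}.$$

The audits have the following purpose. For a matrix $A$ independent of $\xi$, the error $A\xi$ is of order at most $\sigma\sqrt{qM}$. During training, $A_t$ depends on $\xi$, and the only general bound is $\|\xi\|_1$, which is about $\sigma qM$. Subtracting $TA_tc_t$ turns this error into a martingale difference, which gradient descent averages out. A marked cell still escapes all audits with probability at least $1/4$. It therefore remains uncertain whether an unaudited cell is marked, and this is what yields pure privacy.

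**All scales.** If $N<\sqrt{d\Lambda}$, we output a fixed point of $\mathcal C$. Otherwise, let $H$ be minimal with $r_H\le\sqrt\Psi$, and set

$$J=\Big\lfloor\tfrac1d\log_2\tfrac{m}{\sqrt d}\Big\rfloor,\qquad i_j=1+|j-J|,\qquad (\epsilon_j,\delta_j)=\frac{(\epsilon,\delta)}{8i_j^2},$$

$$q_j=2^{-d(j-J)_+},\qquad \lambda_j=\log\frac e{q_j},\qquad \sigma_j=\frac{20\sqrt{\min\{\lambda_j,\log(1/\delta_j)\}}}{n\epsilon_j}.$$

Levels $j\le J$ use rule (a). Levels $j>J$ use rule (b) if $m=p$, and rule (c) otherwise. Take any integer $T\ge\max\{2,1/\Psi\}$ large enough that $\eta\le1/(2R)$ at every level using rule (c).

> **Algorithm 2.** Start an independent copy of Algorithm 1 on each $(h^j,q_j,\sigma_j,T)$, and fix $\theta_1\in\mathcal C$. For $t=1,\dots,T$:
>
> 1. Send $A^j(\theta_t)$ to copy $j$ and receive its answer $o_t^j$.
> 2. Set $\hat g_t=\nabla\ell(\theta_t,z_0)+G\sum_{j=1}^Hr_{j-1}o_t^j$.
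> 3. Set $\theta_{t+1}=\operatorname{Proj}_{\mathcal C}(\theta_t-\alpha_t\hat g_t)$.
>
> Return a weighted average $\theta_{priv}$ of the iterates.

The step sizes and weights are given in A.2. For fixed $d$, the running time is polynomial in $n$ and $p$, given gradient and projection oracles.

## 5 THEORETICAL ANALYSIS

We state privacy first, then the upper and lower risk bounds, and finally the results without convexity.

### 5.1 Differential Privacy

**Theorem 1.** *If the second inequality in (2) holds, the entire sequence $(\theta_t,\hat g_t)_t$ in Algorithm 2 is $(\epsilon,\delta)$-DP. This includes the case $\delta=0$.*

### 5.2 Excess Empirical Risk

**Theorem 2.** *Let the loss be $G$-regular. With suitable step sizes and weights, Algorithm 2 has the following guarantees.*

1. *If $L$ is $\Delta$-strongly convex, then $\mathbb E[L(\theta_{priv})-L^*]\lesssim G^2\Psi/\Delta$.*
2. *If $L$ is convex and $\mathcal C$ has diameter at most $D$, then $\mathbb E[L(\theta_{priv})-L^*]\lesssim GD\sqrt\Psi$.*

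**Theorem 3.** *For all $G,\Delta>0$, there are a 1-Lipschitz map $\phi:B^d\to B^p$ and a ball $\mathcal C$ such that*

$$\ell(\theta,x,y)=-\tfrac G2\,y\langle\theta,\phi(x)\rangle+\tfrac\Delta2\|\theta\|^2\tag{6}$$

*is $G$-regular, and every $(\epsilon,\delta)$-DP algorithm has expected excess risk $\gtrsim G^2\Psi/\Delta$ on some dataset. Given $D>0$, one can choose $\Delta$ so that $\mathcal C$ has diameter $D$ and this risk is $\gtrsim GD\sqrt\Psi$.*

Theorems 2 and 3 determine both minimax risks. For fixed $d$, the strongly convex risk grows as $p^{1-2/d}$ until $p\asymp N$ and then stops growing. In this regime, allowing $\delta>0$ improves it by at most a constant factor.

To compare with [1], take $G=\Delta=\epsilon=1$, $\delta=n^{-2}$ and $p=n$. The loss (6) has condition number 1. The optimal risk is $\Theta(n^{-5/3})$ for $d=3$ and $\Theta(\log n/n)$ for $d=\lceil\log n\rceil$. The bound of [1] would give $\tilde O(n^{-2})$ in both cases.

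**Remark 1.** The restriction $d\ge3$ is necessary for this polynomial gap. For $d\le2$ and $N\ge2$, take $H=\lceil\log_2N\rceil$, and use $q_j=1$, $\epsilon_j=\epsilon/H$ and $\delta_j=0$ at all levels. By Lemma 2(a), each level contributes $O(GH/N)$ to the accuracy of $\hat g_t$. The argument of A.2 with $T\ge N^2$ then gives strongly convex risk $O(G^2H^4/(\Delta N^2))$. So a rate $\tilde O(N^{-2})$ valid for all $p$ exists exactly when $d\le2$.

### 5.3 The Polyak–Łojasiewicz Condition

**Definition 3.** A function $F$ is *$\mu$-PL* if $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-\min F)$ for all $\theta$.

**Theorem 4.** *Let $\mathcal C=\mathbb R^p$ and $N\ge\sqrt{d\Lambda}$, and assume the second inequality in (2). Suppose $L$ is $\beta$-smooth and $\mu$-PL, with $\mu\le\beta$. For $T\ge2\beta/\mu$ and suitable step sizes, Algorithm 2 satisfies*

$$\mathbb E[L(\theta_{T+1})-L^*]\lesssim\frac{\beta G^2}{\mu^2}\Psi+\frac{\beta^2}{\mu^2T^2}\big(L(\theta_1)-L^*\big).$$

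Increasing $T$ costs no privacy, so the last term can be made negligible. The proof of Theorem 3 also applies to (6) on $\mathbb R^p$. The first term is therefore optimal when $\beta/\mu$ is bounded.

The situation changes when the condition is imposed on each loss separately.

**Theorem 5.** *Let $N\ge2$ and $p\ge N+1$. There is an $O(1)$-regular, $O(1)$-smooth loss on a domain of diameter at most 5 such that every $\ell(\cdot,z)$ is 1-PL, and every $(\epsilon,\delta)$-DP algorithm has expected excess risk $\gtrsim N^{-1/d}$ on some dataset.*

*Conversely, every $G$-regular loss on a domain of diameter $D$ admits an $(\epsilon,0)$-DP algorithm with expected excess risk $\lesssim GDN^{-1/d}$.*

The converse is the private-measure bound of [10, 11]. We include its short proof for completeness.

## 6 CONCLUSIONS

A small data dimension does make the private excess risk bounded independently of the model size. For fixed $d\ge3$, however, the best such rate is $N^{-1-2/d}$, which is polynomially larger than $N^{-2}$. Formula (1) gives the full dependence on the sample size, the privacy parameters and both dimensions. We have not determined the logarithmic factor at $d=2$, and the running time of our algorithm is exponential in $d$.

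## APPENDIX A: PROOFS

### A.1 Theorem 1

**Lemma 1.** *Let $\epsilon'\le1$, $\delta'\le1/4$ and $\sigma\ge20\sqrt{\min\{\lambda,\log(1/\delta')\}}/(n\epsilon')$. Suppose $h,h'\in\mathbb R^M$ differ in at most two cells, by at most $1/n$ in each. For any adaptive choice of queries, the releases of Algorithm 1 on $h$ and $h'$ are $(\epsilon',\delta')$-indistinguishable.*

*Proof.* Since $1+e^{1/2}<3$, it suffices to obtain the parameters $(\epsilon'/2,\delta'/3)$ when a single cell $v$ changes. The audit times are independent of $h$ and of the queries, so they can be drawn in advance. Condition on the audit times of $v$, and on the marks, Laplace variables and audit times of all other cells.

*Case 1: $q=1$, or $v$ is audited at least once.* Then $\xi_v\sim\mathrm{Lap}(\sigma)$. Let $\xi'_k\sim\mathrm{Lap}(k^2\sigma)$ be the audit noises of $v$. The releases are a post-processing of $(h_v+\xi_v,\ \xi_v+\xi_1',\ \xi_v+\xi'_2,\dots)$, and hence of

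$$(h_v+\xi_v,\ h_v-\xi_1',\ h_v-\xi'_2,\dots).$$

These are independent Laplace mechanisms. Their total privacy loss is at most $(1+\sum_kk^{-2})/(n\sigma)\le\epsilon'/2$.

*Case 2: $q<1$ and $v$ is never audited.* The conditional probability that $v$ is marked is $q'\ge q(1-1/T)^T\ge q/4$.

We claim that the releases are a post-processing of $W=u_v+\sigma Z$, where $Z\sim\mathcal N(0,1)$. Consider variables $W_0\sim\mathcal N(u_v,2\sigma^2)$ and $W_1,\dots,W_T\sim\mathcal N(u_v,2T\sigma^2)$ that are independent given $u_v$. Their precision-weighted mean is sufficient for $u_v$ and has law $\mathcal N(u_v,\sigma^2)$. They can therefore be sampled from $W$ without knowing $u_v$. Use $W_0$ as $Y_{0,v}$. In round $t$, with $a=a_{t,v}$, release

$$\sum_{v'\ne v}a_{t,v'}u_{v'}+aW_t+\mathcal N\big(0,\,2T\sigma^2(I-aa^\top)\big).$$

Given $u$ and the past releases, this has the law of $Y_t$. The claim follows.

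If $\log(1/\delta')\le\lambda$, the Gaussian part of $W$ already gives the parameters $(\epsilon'/2,\delta'/3)$.

Otherwise, let $\varphi$ be the standard normal density, and let $f_1$ be its convolution with the $\mathrm{Lap}(1)$ density. Then $(W-h_v)/\sigma$ has density $f=(1-q')\varphi+q'f_1$. We have $|f_1'|\le f_1$, and Jensen's inequality gives $f_1(s)\ge\frac12e^{-|s|-1}$. Thus

$$\frac{|f'(s)|}{f(s)}\le1+|s|\min\Big\{1,\ \frac3{q'}\,e^{|s|-s^2/2}\Big\}.$$

For $|s|\ge6+2\sqrt{\log(1/q')}$, the second summand is at most $3|s|e^{|s|-s^2/4}<1$. Hence $\log f$ is Lipschitz with constant $7+2\sqrt{\log(4/q)}\le10\sqrt\lambda$. The privacy loss is at most $10\sqrt\lambda/(n\sigma)\le\epsilon'/2$.

Averaging over the conditioning proves the lemma. ∎

*Proof of Theorem 1.* Replacing a record changes at most two cells of each $h^j$, by $1/n$ each. Algorithm 2 is defined for arbitrary input vectors $h^j$, so we may change one level at a time. At each step, the other levels form part of the query strategy, and Lemma 1 applies. Since $\sum_j1/(8i_j^2)<0.3$, chaining the resulting inequalities gives the parameters $(0.3\epsilon,\ 0.3e^{0.3}\delta)$. All answers and iterates are functions of the releases. ∎

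### A.2 Theorem 2

Let $\mathcal F_t$ be generated by all randomness drawn through round $t$. In particular, $\mathcal F_0$ contains the marks, $\xi$ and $Y_0$. Call a sequence of estimates *$\gamma$-accurate* if its errors can be written as $b_t+\omega_t$, where $b_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E[\omega_t\mid\mathcal F_{t-1}]=0$, and

$$\frac1T\sum_t\mathbb E\|b_t\|^2\le\gamma^2,\qquad\frac1T\sum_t\mathbb E\|\omega_t\|^2\le T\gamma^2.$$

By Minkowski's inequality, accuracies add when estimates are added.

**Lemma 2.** *Let $h$ be a probability vector. The answers of Algorithm 1 are $\gamma$-accurate for $(A_th)_t$, where:*

- *under rule (a), $\gamma^2\lesssim M\sigma^2$;*
- *under rule (b), $\gamma^2\lesssim(qM+p)\sigma^2$;*
- *under rule (c) with $\eta\le1/(2R)$, $\gamma^2\lesssim R\sigma\sqrt\lambda$.*

*Proof.* The error in round $t$ is

$$(\hat Y_t-A_tu)+A_t(\xi-Tc_t).$$

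Given $\mathcal F_{t-1}$, the matrix $A_t$ is fixed, and $Tc_t$ has mean $\xi$ and independent coordinates. The second term is therefore a martingale difference. The number of earlier audits of a marked cell is independent of $\xi_v$ and is dominated by $X\sim\mathrm{Bin}(T,1/T)$. Hence

$$\mathbb E\|A_t(\xi-Tc_t)\|^2\le T^2\sum_v\mathbb Ec_{t,v}^2\le TqM\sigma^2\big(2+2\mathbb E(1+X)^4\big)\lesssim TqM\sigma^2.$$

Under rule (a), the first term vanishes. Under rule (b), it is a martingale difference with second moment $2Tp\sigma^2$. This proves the first two claims.

Under rule (c), $b_t=\hat Y_t-A_tu$ is $\mathcal F_{t-1}$-measurable. Since $qM\sigma^2\le R\sigma$, it remains to bound $b_t$.

*Step 1: the residual $w=u-\hat u$.* When the noise in a coordinate is at most $\tau$, soft thresholding errs by at most $\min\{|u_v|,2\tau\}$. Soft thresholding is also 1-Lipschitz. Therefore

$$|w_v|\le\min\{h_v,2\tau\}+\zeta_v,\qquad\zeta_v=|\xi_v|+(|Y_{0,v}-u_v|-\tau)_+.$$

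For $s\ge0$, each summand of $\zeta_v$ exceeds $s\sigma$ with probability at most $qe^{-s}$. For the second summand, this follows from the Gaussian tail bound $e^{-(2\sqrt\lambda+s)^2/4}$ and $\lambda\ge1$. So the $\zeta_v$ are independent, with $\mathbb E\zeta_v\le2q\sigma$ and $\mathbb E\zeta_v^2\le8q\sigma^2$.

Put $\kappa=(\|w\|_1-R)_+$. Then $\kappa\le\big(\sum_v(\zeta_v-\mathbb E\zeta_v)\big)_+$, and

$$\mathbb E\kappa^2\le8qM\sigma^2,\qquad\mathbb E\|w\|^2\le4\tau+16qM\sigma^2.\tag{7}$$

*Step 2: a comparator.* Let $\bar w=w\min\{1,R/\|w\|_1\}$, so that $\|w-\bar w\|_1=\kappa$. Define the $\mathcal F_0$-measurable distribution

$$\nu(s,v)=\frac{(s\bar w_v)_+}R+\frac{1-\|\bar w\|_1/R}{2M},$$

and let $\Phi_t=\mathrm{KL}(\nu\,\|\,\pi_t)$. By Jensen's inequality,

$$\Phi_1\le\log(2M\|\nu\|^2)\le\log(2+4M\|w\|^2/R^2).$$

Using Jensen's inequality again, together with (7) and $qM\sigma\le R/2$, we get

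$$\mathbb E\Phi_1\le\log(2+32\sqrt\lambda/q)\lesssim\lambda.$$

*Step 3: the potential decreases.* The update rule gives

$$\Phi_{t+1}-\Phi_t=-\eta\,\mathbb E_\nu\langle sa_{t,v},Y_t-\hat Y_t\rangle+\log\mathbb E_{\pi_t}e^{\eta\langle sa_{t,v},Y_t-\hat Y_t\rangle}.$$

Here $Y_t-\hat Y_t$ equals $-b_t$ plus fresh Gaussian noise. Moreover,

$$R\,(\mathbb E_{\pi_t}-\mathbb E_\nu)[sa_{t,v}]=b_t+A_t(w-\bar w).$$

Move the Gaussian expectation inside the logarithm by Jensen's inequality, and then apply Hoeffding's lemma under $\pi_t$. This yields

$$\begin{aligned}\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_{t-1}]&\le-\frac\eta R\langle b_t+A_t(w-\bar w),b_t\rangle+\frac{\eta^2}2\|b_t\|^2+\eta^2T\sigma^2\\&\le-\frac\eta{4R}\|b_t\|^2+\frac\eta{2R}\kappa^2+\eta^2T\sigma^2.\end{aligned}$$

The last line uses $\|A_t(w-\bar w)\|\le\kappa$ and $\eta\le1/(2R)$. Summing over $t$ and using $\Phi_{T+1}\ge0$, we obtain

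$$\frac1T\sum_t\mathbb E\|b_t\|^2\le\frac{4R\,\mathbb E\Phi_1}{\eta T}+2\mathbb E\kappa^2+4R\eta T\sigma^2\lesssim R\sigma\sqrt\lambda.\qquad∎$$

*Proof of Theorem 2.* Every point of $\mathcal C$ has excess risk at most $G^2/(2\Delta)$ in the first case and at most $GD$ in the second. We may therefore assume $N\ge\sqrt{d\Lambda}$.

*Accuracy of the gradients.* Write $i=i_j$ and $Q=\Lambda m/N^2$. We have $\lambda_j\le id$ and $\log(1/\delta_j)\lesssim i\log(1/\delta)$. Hence

$$\sigma_j\lesssim i^{5/2}\sqrt\Lambda/N,\qquad q_jM_j\le2^{-d(J-j)_+}\cdot 2m/\sqrt d.$$

Lemma 2 now gives the following bounds.

- Under rule (a), $\gamma_j^2\lesssim i^52^{-d(J-j)}Q$.
- Under rule (b), we have $p=m$, so $\gamma_j^2\lesssim i^5Q$.
- Under rule (c), we have $m/\sqrt d=N/\sqrt\Lambda$. Thus $R\lesssim i^{5/2}$ and $\gamma_j^2\lesssim i^6\sqrt{d\Lambda}/N=i^6Q$.

Since $d\ge3$ and $2^{-J}\le3m^{-1/d}$, it follows from (3) that

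$$\sum_jr_{j-1}\gamma_j\lesssim2^{-J}\sqrt Q\sum_{k\ge0}(1+k)^3\big(2^{-k(d/2-1)}+2^{-k}\big)\lesssim m^{-1/d}\sqrt Q\asymp\sqrt\Psi.$$

The rounding error in (5) is $\mathcal F_{t-1}$-measurable and at most $G\sqrt\Psi$. Therefore

$$(\hat g_t)_t\text{ is }\Gamma\text{-accurate for }(\nabla L(\theta_t))_t,\qquad\Gamma\lesssim G\sqrt\Psi.\tag{8}$$

From now on, $b_t$ and $\omega_t$ refer to the decomposition in (8). Because $\|\nabla L\|\le G$ and $T\Psi\ge1$, we also have $\sum_t\mathbb E\|\hat g_t\|^2\lesssim T^2G^2\Psi$.

*Descent.* Let $\theta^*$ minimize $L$, and put $D_t=\|\theta_t-\theta^*\|$. Take $\Delta=0$ in the convex case. Nonexpansiveness of the projection and (strong) convexity give

$$\mathbb E[L(\theta_t)-L^*]\le\mathbb E\Big[\frac{D_t^2-D_{t+1}^2}{2\alpha_t}+\frac{\alpha_t}2\|\hat g_t\|^2+\|b_t\|D_t-\frac\Delta2D_t^2\Big].\tag{9}$$

In the convex case, take $\alpha_t=D/(GT\sqrt\Psi)$ and average $\theta_1,\dots,\theta_T$ uniformly. Each of the first three terms of (9) averages to $O(GD\sqrt\Psi)$.

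In the strongly convex case, take $\alpha_t=4/(\Delta(t+1))$ and use $\|b_t\|D_t\le\|b_t\|^2/\Delta+\Delta D_t^2/4$. After multiplying (9) by $t$, the distance terms become $\frac\Delta8[t(t-1)D_t^2-t(t+1)D_{t+1}^2]$, which telescope. Hence

$$\sum_tt\,\mathbb E[L(\theta_t)-L^*]\le\frac2\Delta\sum_t\mathbb E\|\hat g_t\|^2+\frac T\Delta\sum_t\mathbb E\|b_t\|^2\lesssim\frac{T^2G^2\Psi}\Delta.$$

Averaging $\theta_1,\dots,\theta_T$ with weights proportional to $t$ completes the proof. ∎

### A.3 Theorem 3

Let $U=\min\{N,\sqrt{d\Lambda}\}$ and $n_0=U/\epsilon\le n$. We first prove a version of the known lower bound for one-way marginals [16, 17, 18] that covers our whole parameter range.

**Lemma 3.** *There are an integer $B$ with $n_0\lesssim B\le n_0$ and a random list of $B$ vectors in $\{\pm1\}^d$, with average $\bar s$, such that every $(\epsilon,\delta)$-DP estimator $f$ satisfies $\mathbb E\|f-\bar s\|^2\ge d/30$.*

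*Proof.* Let $c=10^{-8}$. If $U\le1/c$, take $B=\lfloor\min\{n,1/\epsilon\}\rfloor$. Let the vectors all equal $\mathbf 1$ or all equal $-\mathbf 1$, with equal probability. Apply (4) to the sign of $\langle f,\mathbf 1\rangle$. A wrong sign costs squared error at least $d$.

Now suppose $U>1/c$. Put

$$\epsilon_1=\max\{1,\,c\min\{\Lambda,U\}\},\qquad g=\lfloor\epsilon_1/\epsilon\rfloor,\qquad l=\lfloor48cU/\epsilon_1\rfloor,\qquad B=gl.$$

Then $l\ge48$ and $12cn_0\le B\le n_0$. Since $U^2/\min\{\Lambda,U\}\le d$, we also have $l\sqrt{\epsilon_1}\le48\sqrt{cd}$.

Draw $P$ uniformly from $[-1,1]^d$. Given $P$, draw independent sign vectors $s_1,\dots,s_l$ with independent coordinates and mean $P$. Repeat each vector $g$ times. We may assume that $f\in[-1,1]^d$. As a function of $(s_1,\dots,s_l)$, the estimator is $(\epsilon_1,\delta_1)$-DP with $\delta_1=ge^{\epsilon_1}\delta$, and

$$l\delta_1\le en\delta^{1-c}\le e/\sqrt n\le3\cdot10^{-4}.$$

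Let $Z_i=\langle f-P,s_i-P\rangle$. For a coordinate $k$, put $F(P_k)=\mathbb E[f_k\mid P_k]$. Differentiating the likelihood gives

$$\mathbb E\Big[(f_k-P_k)\sum_i(s_{ik}-P_k)\,\Big|\,P_k\Big]=(1-P_k^2)F'(P_k).$$

By integration by parts, the right side has mean $2\mathbb E[P_kf_k]\ge\frac13-\mathbb E(f_k-P_k)^2$. Summing over $k$ gives the fingerprinting inequality

$$\sum_i\mathbb EZ_i+\mathbb E\|f-P\|^2\ge d/3.\tag{10}$$

If $f$ is computed with $s_i$ replaced by a fresh sample, Hoeffding's inequality bounds the upper tail of $Z_i$ by $e^{-t^2/(8d)}$. By privacy,

$$\Pr[Z_i>t]\le e^{\epsilon_1-t^2/(8d)}+\delta_1 .$$

Also $Z_i\le4d$. Integrating, with the trivial bound for $t\le\sqrt{8d\epsilon_1}$, gives $\mathbb EZ_i\le6\sqrt{d\epsilon_1}+4d\delta_1$. Therefore

$$\sum_i\mathbb EZ_i\le(288\sqrt c+0.0012)\,d<d/6.$$

By (10), $\mathbb E\|f-P\|^2\ge d/6$. Finally, $\mathbb E\|\bar s-P\|^2\le d/l$, so $\mathbb E\|f-\bar s\|^2\ge d/12-d/48\ge d/30$. ∎

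*Proof of Theorem 3.* Let $K=\lfloor\min\{p/d,\,n/n_0\}\rfloor\ge1$ and $r=(K2^d+1)^{-1/d}\ge K^{-1/d}/3$. By a volume comparison, a maximal $r$-separated subset of $B^d$ has at least $r^{-d}$ points. Choose $r$-separated points $x_0$ and $x_{a,s}$, for $a\in[K]$ and $s\in\{\pm1\}^d$. Define

$$\phi(x)=\sum_{a,s}\Big(\frac r2-\|x-x_{a,s}\|\Big)_+\frac{e_a\otimes s}{\sqrt d}\ \in\ \mathbb R^{Kd}\subseteq\mathbb R^p.$$

The summands are 1-Lipschitz and are nonzero on disjoint balls. Hence $\phi$ is 1-Lipschitz, $\|\phi\|\le1/2$ and $\phi(x_0)=0$.

For each $a$, independently draw a list as in Lemma 3, with average $\bar s_a$. For every entry $s$ of that list, include the record $(x_{a,s},1)$. Fill the remaining $n-KB$ places with $(x_0,1)$. The average feature vector is

$$\bar\phi=\frac{\rho}{\sqrt{Kd}}(\bar s_1,\dots,\bar s_K),\qquad\text{where }\rho=\frac{rB\sqrt K}{2n}\le\frac12 .$$

In particular, $\|\bar\phi\|\le\rho$.

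Let $\hat\phi$ be any $(\epsilon,\delta)$-DP estimate of $\bar\phi$. When the other lists are fixed, its $a$-th block is a private function of list $a$. Applying Lemma 3 to each block gives

$$\mathbb E\|\hat\phi-\bar\phi\|^2\ge\rho^2/30.\tag{11}$$

If $N\le\sqrt{d\Lambda}$, then $n_0=n$ and $\rho\gtrsim1$. Otherwise $K=\lfloor m/d\rfloor$, and (3) gives $\rho^2\gtrsim K^{1-2/d}d\Lambda/N^2\gtrsim\Psi$. In both cases, $\rho^2\gtrsim\Psi$.

Let $\mathcal C$ be the centered ball of radius $G\rho/(2\Delta)$. The loss (6) is $G$-regular on $\mathcal C$. The empirical risk is minimized at $G\bar\phi/(2\Delta)\in\mathcal C$, and

$$L(\theta)-L^*=\frac{G^2}{8\Delta}\Big\|\frac{2\Delta}G\theta-\bar\phi\Big\|^2.$$

By (11), some dataset has expected excess risk at least $G^2\rho^2/(240\Delta)$. For $\Delta=G\rho/D$, the ball has diameter $D$, and this bound equals $GD\rho/240$. ∎

### A.4 Theorem 4

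The proof of (8) used only the second inequality in (2), so (8) still holds. Let $t_0=2\beta/\mu$, $\alpha_t=2/(\mu(t+t_0))\le1/\beta$ and $E_t=\mathbb E[L(\theta_t)-L^*]$. Smoothness gives

$$E_{t+1}\le E_t-\frac{\alpha_t}2\mathbb E\|\nabla L(\theta_t)\|^2+\frac{\alpha_t}2\mathbb E\|b_t\|^2+\frac{\beta\alpha_t^2}2\mathbb E\|\omega_t\|^2.$$

Apply the PL inequality, write $s=t+t_0$, and multiply by $s(s-1)$:

$$s(s-1)E_{t+1}\le(s-1)(s-2)E_t+\frac s\mu\mathbb E\|b_t\|^2+\frac{2\beta}{\mu^2}\mathbb E\|\omega_t\|^2.$$

Summing over $t$ and using $s\le2T$ yields

$$E_{T+1}\le \frac{t_0^2E_1}{T^2}+\frac{2\Gamma^2}\mu+\frac{2\beta\Gamma^2}{\mu^2}.\qquad∎$$

### A.5 Theorem 5

*Lower bound.* Let $g=\lfloor1/\epsilon\rfloor$ and $K=\lfloor n/(2g)\rfloor$. Then $1\le K\le N$ and $gK\ge n/4$. Put $r=(2K+1)^{-1/d}$, and choose $r$-separated points $x_0$ and $x_{a,\pm1}$, $a\in[K]$, in $B^d$. Since $p-1\ge K$, we can also choose $\frac12$-separated points $w_s\in B^{p-1}$ indexed by $s\in\{\pm1\}^K$.

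Let $\chi(w)=(1-16\|w\|^2)_+^2$. For $\theta=(t,w)\in[-2,2]\times B^{p-1}$, define

$$f(w,x)=-\sum_s\chi(w-w_s)\sum_{a\in[K],\,k=\pm1}k\,s_a\Big(\frac r2-\|x-x_{a,k}\|\Big)_+,$$

$$\ell(\theta,x,y)=\tfrac12\big(yt-1-f(w,x)\big)^2.$$

At most one summand of $f$ is nonzero at any point. Hence $|f|\le r/2$, and the loss is $O(1)$-regular and $O(1)$-smooth. Each $\ell(\cdot,z)$ has minimum 0 and satisfies $(\partial_t\ell)^2=2\ell$, so it is 1-PL.

Draw $s$ uniformly. For each $a$, include $g$ copies of $x_{a,s_a}$ with each of the two labels, and pad the dataset with $(x_0,1)$. The cross terms between $t$ and $f$ cancel, so

$$L(t,w)=L_0(t)+\frac gn\sum_a\big(1+f(w,x_{a,s_a})\big)^2$$

for a function $L_0$ of $t$ alone. At $w=w_s$, every summand takes its least possible value $(1-r/2)^2$.

Given an output $w$, let $w_{\hat s}$ be a nearest point among the chosen $w_{s'}$. If $\hat s_a\ne s_a$, then $f(w,x_{a,s_a})\ge0$, which adds at least $3gr/(4n)$ to the excess risk. Flipping $s_a$ changes $2g\le2/\epsilon$ records, so (4) gives $\Pr[\hat s_a\ne s_a]\ge1/30$. The expected excess risk is therefore at least $r/160\gtrsim N^{-1/d}$.

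*Upper bound.* Use the scales of Section 4 with $H=J=\lfloor d^{-1}\log_2N\rfloor$ and $\epsilon_j=\epsilon/(8i_j^2)$. Release $u^j=h^j+\xi^j$, where $\xi^j$ has independent $\mathrm{Lap}(2/(n\epsilon_j))$ coordinates. This is $(\epsilon,0)$-DP. Output a minimizer over $\mathcal C$ of

$$\tilde L(\theta)=\ell(\theta,z_0)+\sum_{j=1}^J\sum_{v\in V_j}u^j_v\big[\ell(\theta,v)-\ell(\theta,\operatorname{parent}(v))\big].$$

Its excess risk is at most $D\sup_{\mathcal C}\|\nabla\tilde L-\nabla L\|$. By (5), this is at most $GD\big(r_J+\sum_jr_{j-1}\|\xi^j\|_1\big)$. Since $\mathbb E\|\xi^j\|_1\lesssim i_j^22^{-d(J-j)}$, the expectation is $O(GD2^{-J})=O(GDN^{-1/d})$. ∎
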